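\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{parskip}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\M}{\mathcal M}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Gaussian process projection under convex constraints]{Bayesian Regression under General Convex Constraints using Gaussian Process Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Projecting a Gaussian process onto a convex class of functions gives a prior on that class. We prove a small ball inequality for such priors that applies to every closed convex set, and use it to study a squared exponential process with polynomially tailed priors on its amplitude and inverse length scale. Let the class be closed and bounded in $L^2$, have metric entropy of order $\delta^{-\alpha}$ with $\alpha\le2$, and be approximable by piecewise polynomials at some polynomial rate. Then the posterior contracts at the minimax rate up to a logarithmic factor, although the process does not depend on the class or the sample size. This holds in white noise and, for uniformly bounded classes and regular random designs, in Gaussian and probit regression. For each $\alpha>2$ there are Besov balls on which no projected Gaussian prior is minimax in white noise, whatever its mean, covariance and amplitude prior, and we find the best exponent such priors attain. When the projection is taken at polynomially separated design points in Gaussian regression with known variance, the posterior matches the maximal risk of constrained least squares up to a factor $\log n$, for every closed convex set of polynomial radius.
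\end{abstract}

\maketitle

\section{Introduction}

Many kinds of prior knowledge about a regression function, such as monotonicity, convexity, additivity or bounded variation, say that it belongs to a convex set. Lin \& Dunson (2013) proposed to build a prior on such a set by projecting the sample paths of a Gaussian process onto it. They obtained contraction rates for monotone curves with a smooth pre-image, and suggested that the construction would serve for other constraints as well. This paper studies how well it serves for an arbitrary convex constraint.

The frequentist counterpart of this question has a general answer. Least squares over a class with metric entropy of order $\delta^{-\alpha}$ attains the minimax rate when $\alpha<2$, and may fail to do so when $\alpha>2$ (Birg\'e \& Massart, 1993). On any convex set its error is determined by local Gaussian widths (Chatterjee, 2014), and it adapts to simple signals through the statistical dimension of the tangent cone (Amelunxen et al., 2014; Bellec, 2018). Han et al. (2019) and Kur et al. (2024) treat monotone and convex surfaces.

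On the Bayesian side, priors with general guarantees are built from nets (Ghosal et al., 2000) or from lists of approximating models (Gao et al., 2020; Han, 2021), which must be designed for each class. Gaussian processes have a general theory (van der Vaart \& van Zanten, 2008, 2009), but are limited to the rates of linear estimators on spatially inhomogeneous Besov balls (Agapiou \& Wang, 2024). Projected priors have been developed by Everink et al. (2023), Xu \& Duan (2023) and Xu et al. (2024); see Duan et al. (2026) for a recent account. Projection of the posterior, the second proposal of Lin and Dunson, was analyzed for monotone regression by Chakraborty \& Ghosal (2021) and Wang \& Ghosal (2023).

Apart from calculations for special sets such as the $\ell_1$ ball, the rate results for projected priors that we know of use only that projection contracts distances. They therefore transfer a rate that the unprojected prior already has at some pre-image. Two questions remain: (1) can the geometry of the constraint itself supply the rate, as it does for least squares? (2) where does this stop, if the Gaussian process may be chosen freely?

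We answer the first question with a small ball inequality, Theorem \ref{th-ball}. It shows that one fixed hierarchical process is minimax up to logarithms on every bounded closed convex class that has entropy exponent $\alpha\le2$ and is approximable at some polynomial rate (Corollary \ref{cor-rates}). In Gaussian regression with a separated fixed design, the same process matches least squares up to a logarithm (Theorem \ref{th-lse}). For the second question, Theorem \ref{th-lower} shows in the white noise model that for every $\alpha>2$ there are classes on which no choice of mean, covariance and amplitude prior is minimax, and identifies the best exponent on these classes. Proofs are in the Appendix.

\section{Gaussian process projections onto convex sets}

Let $H$ be a real separable Hilbert space with norm $\|\cdot\|$, and let $\M\subset H$ be nonempty, closed and convex. The projection of $w\in H$ is
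\[
P_w=\argmin_{F\in\M}\|w-F\|^2 .
\]
The map $w\mapsto P_w$ is $1$-Lipschitz, and
\begin{equation}\label{eq-vi}
\ip{w-P_w}{F-P_w}\le0\qquad(F\in\M).
\end{equation}
Let $W$ be a centered Gaussian element of $H$ whose covariance operator $\Sigma$ has norm at most one. Its reproducing kernel Hilbert space $\mathcal H_W$ then satisfies $\|h\|\le\|h\|_{\mathcal H_W}$. We write $|\cdot|$ for the Euclidean norm.

We seek a lower bound on the probability that $P_{\tau W}$ is near a given $F_*\in\M$. The usual argument requires $\tau W$ to be near one pre-image of $F_*$, and so discards most of the paths that project near $F_*$. Instead we carry a typical path to one that projects near $F_*$, by a shift which depends on the path. The following lemma bounds the cost of the shift, with no dependence on dimension.

\begin{lemma}\label{lem-transport}
Let $\phi,\psi$ be convex functions on $\R^k$. Suppose that $\nabla\phi$ is $\tau$-Lipschitz, that $\psi$ is smooth, and that $\nabla\psi$ is $\lambda$-Lipschitz with values in a compact set $U$. Then $T(x)=x+\nabla\psi\{\nabla\phi(x)\}$ is a bi-Lipschitz bijection of $\R^k$. If $\xi\sim N(0,I_k)$, the Kullback--Leibler divergence of the law of $T^{-1}(\xi)$ from that of $\xi$ is at most
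\[
\tfrac12\max_{v\in U}|v|^2+\log(1+\lambda\tau)\,E\max_{v\in U}\ip{\xi}{v}.
\]
\end{lemma}

The proof combines two familiar devices: the computation of entropy by a change of variables, as in Talagrand (1996), and Stein's identity for the divergence of a constrained fit, as in Meyer \& Woodroofe (2000). Define
\[
S(t)=\sup\{\ip Wu:\ u\in\M-F_*,\ \|u\|\le t\}.
\]
Since $\M$ is convex, $S$ is nonnegative and $S(t)/t$ is nonincreasing.

\begin{theorem}\label{th-ball}
Let $F_*\in\M$, $\rho>0$, $s>0$ and $0<\kappa\le1$. Suppose that
\begin{itemize}
\item[(i)] $\pr\{S(\rho)-S(\kappa\rho/4)\le s\rho\}\ge1/2$;
\item[(ii)] there are $h_1,\ldots,h_N$ in the unit ball of $\mathcal H_W$ such that $\max_j\ip{h_j}u\ge\kappa\rho$ for every $u\in\M-F_*$ with $\|u\|=\rho$.
\end{itemize}
Put $L=7s/\kappa$. Then for every positive $\tau\ge\|F_*\|/s$,
\[
-\log\pr(\|P_{\tau W}-F_*\|\le\rho)\le L^2+2L(2\log N)^{1/2}\log\Big(1+\frac{4\tau L}{\kappa\rho}\Big)+2\log2 .
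\]
\end{theorem}

The bound takes the place of the concentration function of van der Vaart \& van Zanten (2008). It involves neither the small ball probability of $W$ nor the smoothness of a pre-image, and a large amplitude $\tau$ enters only through its logarithm. Condition (i) concerns the slope of $S$, the quantity that governs least squares in Chatterjee (2014).

\begin{remark}
A term quadratic in the slope is necessary. If $\|P_{\tau W}-F_*\|\le\rho$, then \eqref{eq-vi} gives $S(2\rho)-S(\rho)\le3\rho(\|F_*\|+\rho)/\tau$. The left side is a $3\rho$-Lipschitz function of $W$. Writing its mean as $\bar s\rho$, Gaussian concentration gives
\[
-\log\pr(\|P_{\tau W}-F_*\|\le\rho)\ge\{\bar s-3(\|F_*\|+\rho)/\tau\}_+^2/18 .
\]
\end{remark}

\section{Posterior contraction under projective Gaussian processes}

\subsection{Models and notation}

The data $Y$ have density $p_F$, $F\in\M$, and the true value is $F_0$. We assume that there are constants $c_0>0$ and $0<\eta\le1/4$ such that, for all $F_0,F_1\in\M$ and with $\Delta=\|F_1-F_0\|$:
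\begin{itemize}
\item[(M1)] the mean and variance of $\log(p_{F_0}/p_{F_1})$ under $F_0$ are at most $n\Delta^2/c_0$;
\item[(M2)] some test of $F_0$ against $\{F\in\M:\|F-F_1\|\le\eta\Delta\}$ has all error probabilities at most $\exp(-c_0n\Delta^2)$.
\end{itemize}
These standard conditions (Ghosal \& van der Vaart, 2017, Chapter 8 and Appendix D) hold in the following models.
\begin{itemize}
\item[(a)] The white noise model $dY=F\,dx+n^{-1/2}dB$, with $H=L^2[0,1]^d$.
\item[(b)] Regression with $y_i\sim N\{F(x_i),\sigma^2\}$ or $\pr(y_i=1\mid x_i)=\Phi\{F(x_i)\}$, where the pairs $(x_i,y_i)$, $i\le n$, are independent and the $x_i$ have a common density bounded away from zero and infinity. Here $H=L^2[0,1]^d$ and $\M$ is uniformly bounded, so that Hellinger and $L^2$ distances are equivalent.
\item[(c)] Gaussian regression at fixed points $x_1,\ldots,x_n$, with $H=\R^n$ and $\|u\|^2=n^{-1}\sum u_i^2$. Linear tests give (M2) with $\eta=1/4$.
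\end{itemize}
Throughout, $\sigma$ is known and $n\ge3$.

Let $W^a$ be the centered Gaussian process with covariance $\exp(-a^2|x-x'|^2)$. The prior $\Pi$ is the law of
\begin{equation}\label{eq-prior}
F=P_{w},\qquad w=\tau W^a ,
\end{equation}
where $\tau$ and $a$ have independent priors which satisfy, for some $b\ge1$,
\[
\pr(t\le\tau\le2t)\ge b^{-1}t^{-b},\qquad \pr(t\le a\le2t)\ge b^{-1}t^{-b}\qquad(t\ge1).
\]
Half-Cauchy priors qualify. So does the inverse Gamma prior on $\tau^2$ used by Lin \& Dunson (2013); the difference from their specification is the polynomial tail for $a$.

\subsection{Projection in function space}

Take $H=L^2[0,1]^d$ and fix a degree $\ell\ge0$. Let $\mathcal P_m$ consist of the functions that are polynomials of degree at most $\ell$ on each of the $m^d$ congruent subcubes of $[0,1]^d$, and put
\[
e_p(m)=\sup_{F\in\M}\inf_{g\in\mathcal P_m}\|F-g\|_{L^p}.
\]
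The normalized process $V^a=(a/\sqrt\pi)^{d/2}W^a$ is a smoothed white noise, and its covariance operator $\Sigma_a$ has norm at most one. Let $a_0=a_0(d,\ell)\ge1$ be the constant of Lemma \ref{lem-res}.

\begin{theorem}\label{th-main}
Assume (M1) and (M2), and let $\|F\|\le A$ on $\M$ for some $A\ge1$. Let $F_0,F_*\in\M$. Suppose that $\epsilon>0$ and an integer $1\le m\le n^A$ satisfy $n\epsilon^2\ge\log n$, $\|F_*-F_0\|\le\epsilon$, $e_2(m)\le A\epsilon$, and
\begin{equation}\label{eq-width}
E\sup\{\ip{V^a}u:u\in\M-F_*,\ \|u\|\le\epsilon\}\le A\epsilon^2(n/\log n)^{1/2}
\end{equation}
for $a_0m\le a\le2a_0m$. Then under the prior \eqref{eq-prior},
\begin{equation}\label{eq-contract}
E_{F_0}\Pi(\|F-F_0\|>K\epsilon\mid Y)\le K/(n\epsilon^2),
\end{equation}
where $K$ depends only on $A,b,d,\ell,c_0,\eta$. The same bound holds when the hyperparameters are fixed at $a=a_0m$ and $\tau=(2a_0m)^{d/2}$.
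\end{theorem}

Condition \eqref{eq-width} is the rate equation of least squares, with $n/\log n$ in place of $n$ and with smoothed noise. Let $N(\delta)$ be the $L^2$ covering number of $\M$. We say that the posterior contracts at rate $\epsilon_n$ if, for some $K$, $\sup_{F_0\in\M}E_{F_0}\Pi(\|F-F_0\|>K\epsilon_n\mid Y)\to0$.

\begin{corollary}\label{cor-rates}
Assume (M1) and (M2). Let $\M$ be a bounded closed convex subset of $L^2[0,1]^d$ with $e_2(m)\lesssim m^{-\gamma}$ for some $\gamma>0$. Under the prior \eqref{eq-prior} the posterior contracts at the following rates.
\begin{itemize}
\item[(1)] If $\log N(\delta)\lesssim\delta^{-\alpha}$ with $0<\alpha<2$, the rate is $(\log n/n)^{1/(2+\alpha)}$.
\item[(2)] If $\log N(\delta)\lesssim\delta^{-2}$, the rate is $(\log^3n/n)^{1/4}$.
\item[(3)] If $e_1(m)\lesssim m^{-\beta}$ with $0<\beta\le d/2$, the rate is $(\log^4n/n)^{\zeta}$, where
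\begin{equation}\label{eq-zeta}
\zeta=\frac{\gamma}{d-2\beta+4\gamma}.
\end{equation}
\end{itemize}
\end{corollary}

When $\log N(\delta)\asymp\delta^{-\alpha}$, the minimax rate in models (a) and (b) is $n^{-1/(2+\alpha)}$ (Yang \& Barron, 1999). Parts (1) and (2) are then optimal up to logarithms. In these parts $\gamma$ may be arbitrarily small, and it has no effect on the rate.

\subsection{Projection at the design points}

In computations the process is usually evaluated and projected at the design points. Consider model (c), with $\M\subset\R^n$ and with $w$ in \eqref{eq-prior} replaced by $\{w(x_1),\ldots,w(x_n)\}$. No approximation condition is needed here, and the posterior can be compared directly with the least squares estimator $\hat F=P_Y$. Let $Z\sim N(0,I_n)$.

\begin{theorem}\label{th-lse}
Let $\M\subset\R^n$ be closed and convex, let $A\ge1$, and suppose $|x_i-x_j|\ge n^{-A}$ for $i\ne j$. Let $F_0,F_*\in\M$ with $\|F_*\|\le n^A$. Suppose that $r\ge n^{-1/2}$ satisfies one of the conditions
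\begin{itemize}
\item[(1)] $\pr_{F_1}(\|\hat F-F_1\|\le r)\ge1/2$ for every $F_1\in\M$ with $\|F_1-F_*\|\le25r$;
\item[(2)] $E\sup\{\ip{\sigma Z}u:u\in\M-F_*,\ \|u\|\le r\}\le r^2$.
\end{itemize}
Then \eqref{eq-contract} holds with $\epsilon^2=\|F_*-F_0\|^2+r^2\log n$, and $K$ depends only on $A,b,\sigma$.
\end{theorem}

Let $\delta(F_*)$ be the statistical dimension of the tangent cone of $\M$ at $F_*$, that is, the expected squared Euclidean norm of the projection of $Z$ onto that cone.

\begin{corollary}\label{cor-lse}
Under the design condition of Theorem \ref{th-lse}, \eqref{eq-contract} holds for every $F_0\in\M$ with either of the following choices.
\begin{itemize}
\item[(1)] $\epsilon^2=\big(n^{-1}+2\sup_{F\in\M}E_F\|\hat F-F\|^2\big)\log n$, provided that $\|F\|\le n^A$ on $\M$.
\item[(2)] $\epsilon^2=\|F_*-F_0\|^2+\{1+\sigma^2\delta(F_*)\}n^{-1}\log n$, for any $F_*\in\M$ with $\|F_*\|\le n^A$.
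\end{itemize}
\end{corollary}

\begin{remark}
The factor $\log n$ cannot be removed. Let $\M$ consist of the constant vectors with value $c\ge1$. The average of the $w(x_i)$ is a scale mixture of centered normal variables, so the prior of $c$ has mass at least $1/2$ at $1$ and density at most $1$ elsewhere. If the true value is $1+\sigma\{\log n/(2n)\}^{1/2}$, the posterior odds against $c=1$ are at most a constant times $n^{-1/2}\exp\{n(\bar y-1)^2/(2\sigma^2)\}=n^{-1/4+o_P(1)}$. The squared posterior error is thus of order $n^{-1}\log n$, while least squares has risk at most $\sigma^2/n$.
\end{remark}

\subsection{A lower bound for every covariance}

We now show that beyond entropy exponent two, changing the Gaussian process does not in general restore the minimax rate. Let $\beta>0$, $1\le p<2$ and $\gamma=\beta-d(1/p-1/2)>0$. Let $(\chi_{jk})$ be an orthonormal boundary-corrected wavelet basis of $L^2[0,1]^d$ of regularity greater than $\beta$, with $N_j\asymp2^{jd}$ elements at level $j\ge0$. Consider the ball of the Besov space $B^\beta_{p,\infty}$ given by
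\begin{equation}\label{eq-besov}
\M=\Big\{F:\ \Big(\sum_k|\ip F{\chi_{jk}}|^p\Big)^{1/p}\le2^{-j\gamma}\ \text{ for all }j\ge0\Big\}.
\end{equation}
It has $\log N(\delta)\asymp\delta^{-d/\beta}$ (Edmunds \& Triebel, 1996). It is bounded in $B^\beta_{1,\infty}$ and in $B^\gamma_{2,\infty}$, so that $e_1(m)\lesssim m^{-\beta}$ and $e_2(m)\lesssim m^{-\gamma}$ when $\ell\ge\beta$ (DeVore, 1998). For $\beta\ge d/2$, Corollary \ref{cor-rates} gives the minimax rate $n^{-\beta/(2\beta+d)}$ up to logarithms. For $\beta<d/2$ it gives the exponent $\zeta$ of \eqref{eq-zeta}, and
\[
\frac{\gamma}{2\gamma+d}<\zeta<\frac{\beta}{2\beta+d}.
\]
The left side is the exponent of linear estimators (Donoho \& Johnstone, 1998).

\begin{theorem}\label{th-lower}
Consider the white noise model on \eqref{eq-besov} with $\beta<d/2$. For each $n$ let $\Pi_n$ be the law of $P_{\mu+\tau W}$, where $\mu\in L^2$, $W$ is any centered Gaussian element of $L^2$, and $\tau\ge0$ is any random variable independent of $W$. All three may depend on $n$. There are $c>0$, not depending on these priors, and $F_n\in\M$ such that
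\[
E_{F_n}\Pi_n(\|F-F_n\|\le cn^{-\zeta}\mid Y)\to0 .
\]
\end{theorem}

By the last sentence of Theorem \ref{th-main}, priors of this form attain $n^{-\zeta}$ up to logarithms. Hence $\zeta$ is exactly the best exponent for projected Gaussian priors, and \eqref{eq-prior} attains it without tuning. Every entropy exponent $\alpha>2$ occurs here, by taking $\beta=d/\alpha$ and $p$ close to $2$. The lower bound allows mixing over the amplitude only. Some restriction on mixing is needed, since every prior is a mixture of degenerate Gaussian laws. The obstruction comes from $\ell_p$ balls with $1<p<2$, on which least squares can also be suboptimal (Aolaritei et al., 2025).

\section{Examples}

\subsection{Classes of curves and surfaces}

Table \ref{tab} lists consequences of Corollary \ref{cor-rates} in models (a) and (b). The same process $w$ is used in every row. Each class is uniformly bounded and has uniformly bounded variation along coordinate lines. Averaging over subcubes therefore gives $e_1(m)\lesssim m^{-1}$ and $e_2(m)\lesssim m^{-1/2}$.

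\begin{table}[ht]
\caption{Contraction rates under the prior \eqref{eq-prior}, up to logarithmic factors}
\label{tab}
\begin{tabular}{|l|l|l|}
\hline
class $\M$ & parameters & rate\\
\hline
sums of $d$ bounded monotone curves & $\alpha=1$ & $n^{-1/3}$\\
$d$-variate distribution functions & any $\alpha>1$ & $n^{-1/3+o(1)}$\\
bounded convex functions, $d\le4$ & $\alpha=d/2$ & $n^{-2/(d+4)}$\\
bounded monotone surfaces, $d\ge2$ & $\beta=1$, $\gamma=1/2$ & $n^{-1/(2d)}$\\
bounded Lipschitz convex functions, $d\ge5$ & $\beta=2$, $\gamma=3/2$ & $n^{-3/(2d+4)}$\\
\hline
\end{tabular}
\end{table}

The entropy bounds in the second and third rows are due to Blei et al. (2007) and Guntuboyina \& Sen (2013). The exponents in the first four rows are minimax; for the fourth see Han et al. (2019).

For the last row, a smooth convex $F$ with bounded gradient has $\int|\nabla^2F|\lesssim\int\tr\nabla^2F\lesssim1$, by the divergence theorem. On each subcube take the affine function with the same mean and mean gradient as $F$. Two applications of Poincar\'e's inequality give total $L^1$ error $O(m^{-2})$. The uniform error is $O(m^{-1})$, so the $L^2$ error is $O(m^{-3/2})$. Mollification removes the smoothness assumption. The resulting rate is slower than the minimax rate $n^{-2/(d+4)}$, but polynomially faster than the rate $n^{-1/d}$ of least squares (Kur et al., 2024).

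\subsection{Unbounded cones}

Theorem \ref{th-lse} does not need a known bound on the functions. For monotone sequences, $\delta(F_*)\le k\log(en/k)$ when $F_*$ has $k$ constant pieces (Bellec, 2018). The squared posterior error at such a polynomially bounded signal is therefore $O(kn^{-1}\log^2n)$. For the cone of all convex functions on a regular grid with $d\le4$, least squares has risk $n^{-4/(d+4)}$ up to logarithms, uniformly over functions within a fixed empirical distance of the affine ones (Kur et al., 2024). Condition (1) of Theorem \ref{th-lse} transfers this rate to the posterior at bounded convex truths.

\appendix
\section*{Appendix}

We use Sudakov's minoration and Dudley's entropy bound in their standard forms (Gin\'e \& Nickl, 2016, Chapter 2). A set is $t$-separated if its distinct points are at distance at least $t$. We write $B(F,t)$ for the closed ball in $\M$.

\begin{proof}[Proof of Lemma \ref{lem-transport}]
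The map $T$ is Lipschitz. It differs from the identity by a bounded continuous map, so it is onto by Brouwer's theorem. For two points, let $\Delta x$, $\Delta g$, $\Delta v$ and $\Delta z=\Delta x+\Delta v$ be the increments of $x$, $\nabla\phi(x)$, $\nabla\psi\{\nabla\phi(x)\}$ and $T(x)$. The Baillon--Haddad inequality for a convex function with $\tau$-Lipschitz gradient (Bauschke \& Combettes, 2017, Chapter 18) gives $\ip{\Delta g}{\Delta x}\ge|\Delta g|^2/\tau$. Convexity of $\psi$ gives $\ip{\Delta g}{\Delta v}\ge0$. Adding these, we obtain $|\Delta g|\le\tau|\Delta z|$. Hence $|\Delta x|\le\Lambda|\Delta z|$ with $\Lambda=1+\lambda\tau$, and $T$ is a bi-Lipschitz bijection.

Almost everywhere $DT=I+\nabla^2\psi\,\nabla^2\phi$. The two Hessians are positive semidefinite with norms at most $\lambda$ and $\tau$, so the eigenvalues of $DT$ are real and lie in $[1,\Lambda]$. Put $v(z)=z-T^{-1}(z)$, a Lipschitz map into $U$. Since $T$ preserves null sets, the eigenvalues $\mu_i$ of $Dv$ lie in $[0,1-1/\Lambda]$ almost everywhere. On this interval convexity gives
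\[
-\log(1-\mu)\le\frac{\Lambda\log\Lambda}{\Lambda-1}\,\mu\le(1+\log\Lambda)\mu .
\]
By the change of variables formula, the divergence to be bounded equals
\[
E\Big\{\tfrac12|\xi-v(\xi)|^2-\tfrac12|\xi|^2-\sum_i\log(1-\mu_i)\Big\},
\]
which is at most $\tfrac12E|v(\xi)|^2-E\ip\xi{v(\xi)}+(1+\log\Lambda)E\tr Dv(\xi)$. Gaussian integration by parts gives $E\tr Dv(\xi)=E\ip\xi{v(\xi)}$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ball}]
If no $u\in\M-F_*$ has norm $\rho$, then $\M=B(F_*,\rho)$ and there is nothing to prove. Otherwise let $f_1,\ldots,f_k$ be an $\mathcal H_W$-orthonormal basis of the span of the $h_j$, and define $G:\R^k\to H$ by $Gx=\sum x_if_i$. Then $\|G\|\le1$, and $h_j=Gg_j$ with $|g_j|\le1$. We may write $W=G\xi+W'$, where $\xi\sim N(0,I_k)$ is independent of $W'$.

\emph{The penalty.} Put $r=\kappa\rho/4$ and $\lambda=L/r$, and let $U$ be the convex hull of $Lg_1,\ldots,Lg_N$. The function
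\[
\psi_0(y)=\max_{v\in U}\{\ip vy-|v|^2/(2\lambda)\}
\]
is convex and $L$-Lipschitz, and its gradient is the projection of $\lambda y$ onto $U$. Let $\psi$ be its convolution with a smooth probability density supported in the ball of radius $r/4$. Then $\psi$ satisfies the conditions of Lemma \ref{lem-transport}, and
\[
-\tfrac34Lr\le\psi(G^*u)-L\max_j\ip{h_j}u\le\tfrac14Lr\qquad(u\in H).
\]
By (ii), any $u,u_0\in\M-F_*$ with $\|u\|=\rho$ and $\|u_0\|\le r$ satisfy
\begin{equation}\label{eq-gap}\tag{A.1}
\psi(G^*u)-\psi(G^*u_0)\ge L\kappa\rho-2Lr=\tfrac72s\rho .
\end{equation}

\emph{The shift.} Given $W'$, define the convex function
\[
\phi(x)=\max_{u\in\M-F_*}\{\ip{Gx+W'}u-\|F_*+u\|^2/(2\tau)\}.
\]
The maximizer is $u(x)=P_{\tau(Gx+W')}-F_*$, so $\nabla\phi(x)=G^*u(x)$ is $\tau$-Lipschitz. With $T$ as in Lemma \ref{lem-transport}, set $\tilde\xi=T^{-1}(\xi)$ and $\tilde W=G\tilde\xi+W'$. The map $(\xi,W')\mapsto\tilde\xi$ has closed graph and $|\tilde\xi-\xi|\le L$, so it is continuous. Apply the lemma conditionally on $W'$. The divergence $\KL$ of the law of $\tilde W$ from that of $W$ then satisfies
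\begin{equation}\label{eq-kl}\tag{A.2}
\KL\le L^2/2+L(2\log N)^{1/2}\log(1+\lambda\tau).
\end{equation}

\emph{The projection of the shifted path.} Let $\tilde u=P_{\tau\tilde W}-F_*=u(\tilde\xi)$. By the definition of $T$, $\tilde W=W-Gv$ with $v=\nabla\psi(G^*\tilde u)$. Thus $\tilde u$ maximizes $\ip Wu-\ip v{G^*u}-\|F_*+u\|^2/(2\tau)$ over $\M-F_*$. Since $\psi(G^*u)\ge\psi(G^*\tilde u)+\ip v{G^*(u-\tilde u)}$, it also maximizes the concave function
\[
J(u)=\ip Wu-\psi(G^*u)-\|F_*+u\|^2/(2\tau).
\]
Let $u_0$ attain $S(r)$; it exists by weak compactness. On the event in (i), \eqref{eq-gap} shows that every $u\in\M-F_*$ of norm $\rho$ has
\[
J(u)-J(u_0)\le s\rho-\tfrac72s\rho+2\rho\|F_*\|/\tau<0 .
\]
If $\|\tilde u\|>\rho$, the segment from $u_0$ to $\tilde u$ contains such a $u$, and concavity gives $J(u)\ge J(u_0)$, a contradiction. Therefore the set $\mathcal A=\{w:\|P_{\tau w}-F_*\|\le\rho\}$ has $\pr(\tilde W\in\mathcal A)\ge1/2$.

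The data processing inequality gives $\pr(\tilde W\in\mathcal A)\log\{1/\pr(W\in\mathcal A)\}\le\KL+\log2$. Together with \eqref{eq-kl} this proves the theorem.
\end{proof}

The next lemma is the testing argument of Ghosal et al. (2000). Let $\mathcal E(t)$ be the logarithm of the largest size of an $(\eta t/3)$-separated subset of $B(F_*,t)$. Shrinking towards $F_*$ shows that $\mathcal E$ is nonincreasing.

\begin{alemma}\label{lem-test}
Assume (M1) and (M2). If $n\epsilon^2\ge1$, $\|F_*-F_0\|\le\epsilon$, $\mathcal E(\epsilon)\le n\epsilon^2$ and $\Pi\{B(F_*,\epsilon)\}\ge e^{-n\epsilon^2}$, then \eqref{eq-contract} holds with $K$ depending only on $c_0$.
\end{alemma}

\begin{proof}
For $t\ge\epsilon$, the shell $\{F\in\M:t<\|F-F_0\|\le2t\}$ lies in $B(F_*,3t)$. It is therefore covered by at most $e^{n\epsilon^2}$ balls of radius $\eta t$ centered in the shell. Take the maximum of the tests in (M2) over these balls and over $t=2^jK\epsilon$, $j\ge0$. Its size is at most $\sum_j\exp\{(1-c_04^jK^2)n\epsilon^2\}$, and its error at any $F$ with $\|F-F_0\|>K\epsilon$ is at most $\exp(-c_0K^2n\epsilon^2)$.

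Let $\nu$ be $\Pi$ conditioned on $B(F_*,\epsilon)$. By (M1), $\int\log(p_{F_0}/p_F)\,d\nu$ has mean and variance at most $4n\epsilon^2/c_0$. The inequalities of Jensen and Chebyshev give
\[
\int(p_F/p_{F_0})\,d\Pi\ge\exp\{-(1+8/c_0)n\epsilon^2\}
\]
outside an event of probability at most $c_0/(4n\epsilon^2)$. By Fubini's theorem, the left side of \eqref{eq-contract} is at most the sum of this probability, the size of the test, and $\exp\{(1+8/c_0-c_0K^2)n\epsilon^2\}$. Now take $K$ large.
\end{proof}

\begin{alemma}\label{lem-res}
There is $a_0=a_0(d,\ell)\ge1$ such that $\|\Sigma_a^{1/2}u\|\ge\|u\|/2$ whenever $a\ge a_0m$, $u\in\M-\M$ and $\|u\|\ge10e_2(m)$.
\end{alemma}

\begin{proof}
The covariance kernel of $V^a$ is $k_a(x-x')$, where $k_a(x)=(a/\sqrt\pi)^de^{-a^2|x|^2}$ is a probability density. Extend $g\in\mathcal P_m$ by zero to $\R^d$. Then $\|g(\cdot+h)-g\|^2\le Cm|h|\,\|g\|^2$. For a polynomial on a single cube this follows from scaling and the equivalence of norms on polynomials. It extends to $g$ because at most two cubes contribute at any point. Hence
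\[
\|g\|^2-\|\Sigma_a^{1/2}g\|^2=\tfrac12\int\|g(\cdot+h)-g\|^2k_a(h)\,dh\le C'(m/a)\|g\|^2 ,
\]
so that $\|\Sigma_a^{1/2}g\|\ge0.9\|g\|$ if $a_0$ is large. Choose $g\in\mathcal P_m$ with $\|u-g\|\le2e_2(m)\le\|u\|/5$. Then $\|\Sigma_a^{1/2}u\|\ge(0.9\times0.8-0.2)\|u\|\ge\|u\|/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-main}]
Put $D=n\epsilon^2/\log n\ge1$, $\rho=30A\epsilon/\eta$ and $t=(2a_0m)^{d/2}$. Fix $a\in[a_0m,2a_0m]$ and $\tau\in[t,2t]$. Then $\tau W^a=\tau'V^a$ with $1\le\tau'\lesssim1$. We apply Theorem \ref{th-ball} to $V^a$ and $\tau'$.

Since $S(\rho)/\rho\le S(\epsilon)/\epsilon$, condition \eqref{eq-width} gives $ES(\rho)\le A\rho D^{1/2}$. By Markov's inequality, (i) holds with $s=2AD^{1/2}$. Also $\|F_*\|/s\le\tau'$.

We have $\eta\rho/3\ge10e_2(m)$. By Lemma \ref{lem-res}, an $(\eta\rho/3)$-separated subset of $B(F_*,\rho)$ is $(\eta\rho/6)$-separated in the canonical metric of $u\mapsto\ip{V^a}u$. Sudakov's minoration gives $\mathcal E(\rho)\lesssim D$.

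Let $u_1,\ldots,u_N$ be a maximal $(\rho/4)$-separated subset of $\{u\in\M-F_*:\|u\|=\rho\}$, so that $\log N\le\mathcal E(\rho)$. If that set is empty, $B(F_*,\rho)$ has prior probability one. The elements $h_j=\Sigma_au_j/\|\Sigma_a^{1/2}u_j\|$ have unit norm in the reproducing kernel Hilbert space. If $\|u-u_j\|\le\rho/4$, then
\[
\ip{h_j}u\ge\|\Sigma_a^{1/2}u_j\|-\rho/4\ge\rho/4 .
\]
So (ii) holds with $\kappa=1/4$.

Now $L\lesssim D^{1/2}$ and $\tau'L/\rho\lesssim n^{1/2}$, and Theorem \ref{th-ball} gives
\[
-\log\Pi\{B(F_*,\rho)\mid\tau,a\}\lesssim D\log n=n\epsilon^2 .
\]
The range of $(\tau,a)$ considered has prior probability at least $n^{-C}\ge e^{-Cn\epsilon^2}$. Both assertions follow from Lemma \ref{lem-test}, applied with a sufficiently large constant multiple of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-rates}]
Let $\epsilon$ be the stated rate, $F_*=F_0$ and $m=\lceil\epsilon^{-1/\gamma}\rceil$. For large $n$ and a suitable $A$, only \eqref{eq-width} needs proof. Denote its left side by $\omega$. The canonical metric of $V^a$ is at most the $L^2$ metric, and $\log(2a)\lesssim\log n$.

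In case (1), Dudley's bound gives $\omega\lesssim\epsilon^{1-\alpha/2}=\epsilon^2(n/\log n)^{1/2}$.

In case (2), replace $\M$ by a minimal $\delta$-net with $\delta=a^{-d/2}$. The error in the expected supremum is at most $\delta E\|V^a\|\le1$. Dudley's bound for the net gives $\omega\lesssim1+\log(1/\delta)\lesssim\log n=\epsilon^2(n/\log n)^{1/2}$.

In case (3), let $Q_j$ be the orthogonal projection onto $\mathcal P_{2^j}$, with $Q_{-1}=0$. These projections are nested and uniformly bounded on $L^1$, so $\|(Q_j-Q_{j-1})F\|_{L^1}\lesssim2^{-j\beta}$ on $\M$. The space $\mathcal P_{2^j}$ has an orthonormal basis of $O(2^{jd})$ functions $g$, each supported on one cube and with $\|g\|_\infty\lesssim2^{jd/2}$. The variance of $\ip{V^a}g$ is at most
\[
\min(1,\|k_a\|_\infty\|g\|_{L^1}^2)\le\min(1,a^d2^{-jd}).
\]
The Gaussian maximal inequality gives $E\|Q_jV^a\|_\infty\lesssim(j+1)^{1/2}\min(2^j,a)^{d/2}$. Since $\ip{V^a}F=\sum_{j\ge0}\ip{Q_jV^a}{(Q_j-Q_{j-1})F}$,
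\[
\omega\lesssim\sum_{j\ge0}(j+1)^{1/2}2^{-j\beta}\min(2^j,a)^{d/2}\lesssim m^{d/2-\beta}(\log n)^{3/2}.
\]
This is $O\{\epsilon^2(n/\log n)^{1/2}\}$, because $\epsilon\asymp m^{-\gamma}$ and $m^{d-2\beta+4\gamma}\asymp n/\log^4n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lse}]
In the empirical inner product, $W=n^{1/2}Z$ has identity covariance, and data from $F_*$ are $Y=F_*+\sigma n^{-1/2}W$. Put $D=nr^2\ge1$, $\rho=25r$, $\kappa=1/2$ and $s=2D^{1/2}/\sigma$. We first show that (i) of Theorem \ref{th-ball} holds and that $\mathcal E(\rho)\lesssim D$.

Under condition (1), $\hat u=\hat F-F_*$ has norm at most $r\le\kappa\rho/4$ with probability at least $1/2$. On that event \eqref{eq-vi} gives, for $u\in\M-F_*$ with $\|u\|\le\rho$,
\[
\ip W{u-\hat u}\le(n^{1/2}/\sigma)\ip{\hat u}{u-\hat u}\le n^{1/2}r\rho/\sigma ,
\]
which proves (i). Next let $F_1,\ldots,F_k$ be $(\rho/12)$-separated in $B(F_*,\rho)$. The events $\mathcal A_j=\{\|\hat F-F_j\|\le r\}$ are disjoint because $\rho/12>2r$. By the Cauchy--Schwarz inequality,
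\[
1/4\le\pr_{F_j}(\mathcal A_j)^2\le\pr_{F_*}(\mathcal A_j)\exp(n\rho^2/\sigma^2).
\]
Summing over $j$ gives $k\le4\exp(625D/\sigma^2)$.

Under condition (2), $ES(\rho)\le(\rho/r)ES(r)\le\rho D^{1/2}/\sigma$. The two claims then follow from Markov's inequality and Sudakov's minoration.

For (ii), take a maximal $\rho$-separated subset $\{u_j\}$ of $\{u\in\M-F_*:\|u\|=\rho\}$ and set $h_j=u_j/\rho$. There are at most $\exp\{\mathcal E(\rho)\}$ of these. Two vectors of norm $\rho$ at distance at most $\rho$ have inner product at least $\rho^2/2$, so (ii) holds. Let $t=(1+\sigma)n^{A+1}$ and $\tau\in[t,2t]$. Theorem \ref{th-ball} with amplitude $\tau n^{-1/2}$ gives
\[
-\log\pr(\|P_{\tau Z}-F_*\|\le\rho)\lesssim D\log n .
\]

If $a\ge2n^{A+1}$, the eigenvalues $\lambda_i$ of the covariance matrix of $W^a$ at the design points satisfy $|\lambda_i-1|\le ne^{-4n^2}\le1/(4n)$. For every Borel set $\mathcal A$, the Cauchy--Schwarz inequality gives
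\[
\pr(Z\in\mathcal A)^2\le\pr(W^a\in\mathcal A)\prod_i\frac{\lambda_i}{(2\lambda_i-1)^{1/2}}\le2\pr(W^a\in\mathcal A).
\]
The range of $(\tau,a)$ considered has prior probability at least $n^{-C}$. Thus $-\log\Pi\{B(F_*,\rho)\}\lesssim D\log n$, and Lemma \ref{lem-test} applies with a constant multiple of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-lse}]
For (1), take $F_*=F_0$ and $r^2=n^{-1}+2\sup_FE_F\|\hat F-F\|^2$, and use Markov's inequality. For (2), the expectation in condition (2) of the theorem is at most $\sigma r\{\delta(F_*)/n\}^{1/2}$, so $r^2=\{1+\sigma^2\delta(F_*)\}/n$ satisfies that condition.
\end{proof}

The lower bound rests on the fact that a Gaussian vector cannot align with every coordinate axis.

\begin{alemma}\label{lem-axis}
Let $X$ be a centered Gaussian vector in $\R^N$, let $\mu\in\R^N$, and let $k\ge1$ be real. There is an index $i$ such that, with probability at least $1-3e^{-k/4}$,
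\[
|\mu_i+\tau X_i|\le5(k/N)^{1/2}|\mu+\tau X|\qquad\text{for all }\tau\ge0 .
\]
\end{alemma}

\begin{proof}
Let $Q$ be the orthogonal projection onto the span of $\mu$, and let $\Gamma$ be the covariance matrix of $X'=(I-Q)X$. If $\Gamma$ has rank at most $k$, let $G'$ be the projection onto its range and put $t=0$. Otherwise let $G'=\Gamma(\Gamma+tI)^{-1}$, with $t>0$ chosen so that $\tr G'=k$. The symmetric matrix $G=Q+G'$ has $\tr G^2\le2k$. For $w=\mu+\tau X$ we have
\[
w=Gw+\tau R,\qquad R=(I-G')X',\qquad \tau|X'|\le|w| .
\]
If $t=0$, then $R=0$ almost surely. If $t>0$, the covariance of $R$ is $t^2\Gamma(\Gamma+tI)^{-2}\le tG'$. In both cases $E|R|^2\le tk$.

By Markov's inequality over the indices, there is an $i$ for which the $i$th row of $G$ has squared norm at most $6k/N$ and $ER_i^2\le3tk/N$. Then $|(Gw)_i|\le(6k/N)^{1/2}|w|$, which settles the case $t=0$.

If $t>0$, then $R_i^2\le3tk^2/N$ with probability at least $1-2e^{-k/2}$. Since $\log(1+x)\ge x/(1+x)$,
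\[
\pr(|X'|^2\le tk/2)\le e^{k/4}Ee^{-|X'|^2/(2t)}=e^{k/4}\det(I+\Gamma/t)^{-1/2}\le e^{-k/4}.
\]
Outside the two exceptional events, $\tau|R_i|\le(6k/N)^{1/2}\tau|X'|\le(6k/N)^{1/2}|w|$. The lemma follows because $2\sqrt6<5$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lower}]
The conditions $\gamma>0$ and $\beta<d/2$ force $p>1$. Put $q=p/(p-1)>2$, and note that $2d/q+2\gamma=d-2\beta+4\gamma$. Let $j$ be the first level with
\[
N_j^{2/q}\ge11\times484\times n2^{-2j\gamma},
\]
and write $N=N_j$ and $r=2^{-j\gamma}$. Then $r\asymp n^{-\zeta}$ and $nr^2\to\infty$.

The projection onto \eqref{eq-besov} acts separately on each level. Let $w\in\R^N$ be the coefficients of $\mu+\tau W$ at level $j$, and let $f$ be their Euclidean projection onto the $\ell_p$ ball of radius $r$. For some $\lambda\ge0$,
\[
w_l=f_l+\lambda\,\mathrm{sign}(f_l)|f_l|^{p-1}\qquad(l=1,\ldots,N).
\]
Consequently $\|w\|_{\ell_q}\le r+\lambda r^{p-1}$. If $f_i\ge r/2$, then $w\ne0$ and
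\[
w_i\ge\tfrac12(r+\lambda r^{p-1})\ge\tfrac12\|w\|_{\ell_q}\ge\tfrac12N^{1/q-1/2}|w| .
\]
Apply Lemma \ref{lem-axis} with $k=N^{2/q}/121$, which exceeds one for large $n$. As $5/11<1/2$, there is an $i$ with
\begin{equation}\label{eq-small}\tag{A.3}
\Pi_n(\ip F{\chi_{ji}}\ge r/2)\le3\exp(-N^{2/q}/484)\le3e^{-11nr^2}.
\end{equation}

We finish by comparing prior masses, as in Castillo (2008). Since $\zeta<\beta/(2\beta+d)$, the set $\M$ is covered by $\exp\{O(r^{-d/\beta})\}=\exp\{o(nr^2)\}$ balls of radius $r$ centered in $\M$. For large $n$ one of them, say $B(F',r)$, has prior mass at least $e^{-nr^2}$. Define $F_n\in\M$ by replacing the component of $F'$ at level $j$ with $r\chi_{ji}$. Then $\|F_n-F'\|\le2r$, so $\Pi_n\{B(F_n,3r)\}\ge e^{-nr^2}$.

For $F\in B(F_n,3r)$, the variable $\log(p_{F_n}/p_F)$ has mean at most $9nr^2/2$ and variance at most $9nr^2$ under $F_n$. As in Lemma \ref{lem-test}, $\int(p_F/p_{F_n})\,d\Pi_n\ge e^{-10nr^2}$ with probability tending to one. The ball $B(F_n,r/2)$ is contained in the event in \eqref{eq-small}. Therefore
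\[
E_{F_n}\Pi_n\{B(F_n,r/2)\mid Y\}\le o(1)+3e^{10nr^2-11nr^2}\to0 . \qedhere
\]
\end{proof}

\end{document}
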